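# Variable Correction Increments Make the Perceptron Rule a Polynomial-Time PAC Learner of Boolean Threshold Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

With a fixed correction increment, the Perceptron rule cannot PAC identify Boolean threshold functions in polynomial time. We show that it can if the increment, one positive number per error, may depend on the examples seen so far. This holds under every distribution, from every initial weight vector, and in a single pass over independent examples. For inputs in $[0,1]^n$ that are separable with a known margin $\gamma$, the number of examples is polynomial in $n$, $\log(1/\gamma)$ and the accuracy parameters. The increments are computed in polynomial time from a stored sample, and the polynomials have high degree. On Boolean inputs with arbitrary labels, the same rule comes within $\varepsilon$ of the error of any threshold function that another algorithm extracts from the sample. In contrast, when an adversary orders the examples and learning starts at zero, every choice of increments needs $2^{n/3-O(\log n)}$ corrections for exact, order, or sign identification. This separates PAC identification from order and sign identification, and so answers a question of Schmitt.

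## 1 Introduction

A correction by the Perceptron rule [Rosenblatt, 1958] has a direction, given by the misclassified example, and a length, given by the correction increment. In the classical rule the increment is constant. The number of corrections is then governed by the inverse of the margin [Novikoff, 1962], and the margin of a Boolean threshold function can be exponentially small.

[Schmitt, 1996; 1998] asked whether the rule becomes efficient when less than exact identification is demanded. He considered small error on random examples (PAC identification), the right ordering of the weights (order identification), and the right signs (sign identification). None of these can be achieved with polynomially many corrections. His proofs rest on the fact that few steps of a fixed length cannot build large weights. He left open whether some learning rule separates the criteria.

That argument says nothing once the increment varies, so it does not tell us whether the length or the direction is at fault. There are reasons to suspect the direction. The classical relaxation method varies the increment and is still exponential. The polynomial-time descendants of the Perceptron that we know of all change the direction, typically by transforming the input space. Moreover, a rule that controls only the length has little to work with. It cannot choose the next example, cannot use an example that it classifies correctly, cannot step backwards, and may never see an example twice. Yet it must reach a set of good weight vectors that can be exponentially thin in many directions.

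We show that controlling the length is enough. For inputs in $[0,1]^n$, which includes the Boolean case, suitable increments reduce the dependence on the margin $\gamma$ from a power of $1/\gamma$ to a polynomial in $n$ and $\log(1/\gamma)$. Every error is corrected by adding or subtracting a positive multiple of the current example, and the weights change in no other way. The output is the last weight vector. Thus no superpolynomial lower bound for PAC identification follows from the additive, error-driven form of the rule alone.

This is a statement about what such corrections can do, and it is not a practical algorithm. The procedure that selects the increments stores examples and solves quadratic programs. It knows a good hypothesis early on. The difficulty is to bring the weights there using only the errors that happen to occur.

We also show that no choice of increments helps against an adversarial order, even a choice made with knowledge of the target. Together the two results give the separation.

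Section 2 contains definitions and related work. Section 3 states the result on PAC identification, and Sections 4 and 5 prove it. Section 6 treats order and sign identification, and Section 7 lists open questions.

## 2 Preliminaries

Let $d=n+1\ge2$. A weight vector $w\in\mathbb R^d$ assigns the label 1 to an input $x\in[0,1]^n$ iff $w\cdot(x,1)\ge0$. Thus $-w_d$ is the threshold. The functions computed in this way on $\{0,1\}^n$ are the *Boolean threshold functions*.

We write an *example* as $a=(x,1)$ if its label is 1 and as $a=-(x,1)$ if its label is 0. Its *sign* is its last coordinate. The vector $w$ misclassifies $a$ if $a\cdot w<0$, or if $a\cdot w=0$ and $a$ is negative. Since inputs lie in $[0,1]^n$, any two examples satisfy

$$1\le a\cdot a'\le d\ \text{ if their signs agree},\qquad -d\le a\cdot a'\le-1\ \text{ otherwise.}\tag{1}$$

We write $|\cdot|$ for the Euclidean norm. A set of examples has *margin* $\gamma$ if some unit vector $w^*$ satisfies $a\cdot w^*\ge\gamma$ for all its members. A Boolean threshold function has integer weights of size $2^{O(n\log n)}$ [Muroga, 1971]. Lowering the threshold by $1/2$ shows that its examples have margin $2^{-O(n\log n)}$.

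**Definition 1** *A* variable-increment rule *processes examples one at a time. It leaves $w$ unchanged on a correctly classified example. On a misclassified example $a$ it replaces $w$ by $w+ca$. The increment $c>0$ may depend on the initial vector and on all examples seen so far.*

This is stochastic subgradient descent on the loss $\max(0,-a\cdot w)$ with an adaptive scalar learning rate.

Variable increments go back to the relaxation method of [Agmon, 1954] and [Motzkin and Schoenberg, 1954]; see also [Duda and Hart, 1973]. That method is not polynomial [Goffin, 1982]. With fixed increments the Perceptron fails even under the uniform distribution, and Winnow is not an efficient PAC learner either [Servedio, 2002]. Servedio conjectured that no local algorithm is efficient. Our rule is not local and does not bear on this conjecture.

Polynomial time is attained by linear programming [Blumer *et al.*, 1989; Maass and Turán, 1994] and by combining Perceptron steps with linear transformations of the data [Blum *et al.*, 1998; Dunagan and Vempala, 2008]. Adaptive step sizes for separable logistic regression are studied by [Zhang *et al.*, 2025] and [Kale *et al.*, 2026]. The former find a separator in $1/\gamma^2$ steps and prove matching lower bounds in a dimension that grows with $1/\gamma$. Guiding a gradient learner to a known target is the subject of iterative machine teaching [Liu *et al.*, 2017; Lessard *et al.*, 2019]. There a teacher constructs the examples or picks them from a pool. Here they are random, and only errors can be used.

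## 3 PAC identification

Examples are drawn independently from an unknown distribution $P$, and $\operatorname{err}(w)$ is the probability that $w$ misclassifies one. As in [Valiant, 1984; Schmitt, 1996], a rule *PAC identifies* the Boolean threshold functions *in polynomial time* if the following holds for every target and every distribution on $\{0,1\}^n$. With probability at least $1-\delta$, the rule reaches error at most $\varepsilon$ after a number of examples and corrections polynomial in $n$, $1/\varepsilon$ and $1/\delta$.

Our main theorem does not assume that $P$ is separable.

**Theorem 1** *There are a variable-increment rule and a polynomial $m_0=m_0(n,\log(1/\gamma),1/\varepsilon,\log(1/\delta))$ with the following property. The rule is given $\gamma,\varepsilon,\delta\in(0,1)$ and $m\ge m_0$. The initial vector is arbitrary, and $P$ is any distribution on examples with inputs in $[0,1]^n$. After the first $m$ examples the rule is told a submultiset $A$ of them that has margin $\gamma$, chosen without knowledge of later examples. Then, with probability at least $1-\delta$, it stops within $m_0$ further examples at a weight vector $w$ with*

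$$\operatorname{err}(w)\le 1-|A|/m+\varepsilon .$$

*On rational data the increments are computed in time polynomial in $m$ and the bit length of the data.*

If all examples have margin $\gamma$, we take $A$ to be the whole sample.

**Corollary 1** *A variable-increment rule PAC identifies the Boolean threshold functions in polynomial time, in one pass and from any initial vector. On inputs in $[0,1]^n$ with known margin $\gamma$ it uses a number of examples polynomial in $n$, $\log(1/\gamma)$, $1/\varepsilon$ and $\log(1/\delta)$.*

**Corollary 2** *Let the inputs be Boolean and the labels arbitrary. Suppose that some algorithm computes a threshold function $h$ from the first $m$ examples. Given $h$, the rule reaches error at most $\operatorname{err}(h)+2\varepsilon$ with probability at least $1-\delta$.*

For Corollary 2, let $A$ consist of the sample members that $h$ classifies correctly. They have margin $2^{-O(n\log n)}$, and $1-|A|/m\le\operatorname{err}(h)+\varepsilon$ by (2) below.

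The problem is much easier if examples can be revisited at will. We treat this case first because it shows the identity behind the main proof.

**Proposition 1** *Let $A$ be a finite set of examples with positive margin. From any initial vector there is a sequence of at most $d(d+5)/2$ corrections, with suitable examples from $A$ and suitable increments, after which all of $A$ is classified correctly.*

**Proof.** For $T\subseteq A$, let $p$ be the projection of $w$ onto the cone $C(T)=\{u: a\cdot u\ge0\text{ for all }a\in T\}$. By the optimality conditions and Carathéodory's theorem, $p-w=\sum_{a\in B}c_aa$, where $B\subseteq T$ is linearly independent, $c_a>0$, and $a\cdot p=0$ for $a\in B$. Suppose that the terms in a nonempty set $B'\subseteq B$ have not yet been added, and let $r$ be their sum. The current vector is $p-r$, and

$$\sum_{a\in B'}c_a\,a\cdot(p-r)=-|r|^2<0 .$$

So some member of $B'$ is misclassified, and its term can be added. Hence $p$ is reached in at most $\operatorname{rank}T$ corrections.

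First move to the projection onto $C(A)$, and let $T=\{a\in A:a\cdot w=0\}$. Any misclassified example lies in $T$. If there is one, correct it with a small increment and move to the projection onto $C(T)$. For a small enough increment, $a\cdot w>0$ again holds outside $T$. The total displacement $u$ lies in the span of $T$, and $u\ne0$ because $u\cdot w^*>0$. The new set $T$ is the part of the old one orthogonal to $u$, so it has smaller rank. Repeating this gives at most $d+\sum_{k=1}^d(k+1)$ corrections. $\square$

In a single pass the examples in $B$ need not recur, and any substitute may miss the target by exponentially more than the margin. We therefore write a good weight vector as an average of many scaled examples, none of which is essential. We then add this average to the weights piece by piece, with fresh examples standing in for stored ones. When the examples we need are classified correctly, we provoke errors on them by means of (1). Once the weights are close enough, a constant increment finishes the task.

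## 4 Planning

We may assume that $\gamma$ is rational. We may also assume $|A|>\varepsilon m$, since otherwise Theorem 1 is trivial. Put

$$L=\lceil\log_2(2d/\gamma)\rceil,\qquad Q=1000\,d^2L .$$

All estimates are expressed in powers of $Q$, and we make no attempt to keep the exponents small.

Let $\mathcal S$ be the class of subsets of $\mathbb R^d$ defined by at most $(2d+4)^2$ weak or strict linear inequalities. Its VC dimension is $O(d^3\log d)$ [Blumer *et al.*, 1989]. Let $P_m$ be the empirical distribution of the first $m$ examples, which we call *the sample*. By the uniform convergence theorem of [Vapnik and Chervonenkis, 1971], a polynomial $m_0\ge Q^{20}/\varepsilon$ ensures that with probability at least $1-\delta/2$

$$|P(S)-P_m(S)|\le\varepsilon Q^{-20}\quad\text{for all }S\in\mathcal S.\tag{2}$$

We assume (2) from now on. The examples misclassified by a weight vector form a disjoint union of two sets in $\mathcal S$, one for each sign.

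A *plan* is a list of $M$ vectors, called *entries*. An entry $b$ is *genuine* if $b=\theta(b)\,a(b)$ with $0<\theta(b)\le1$ and $a(b)\in A$. Different genuine entries come from different positions of the sample, and the sign of $b$ is that of $a(b)$. The other entries are *auxiliary*. We write $\mathbb E$ for the average over the entries and $\nu(G)$ for the fraction of entries in a set $G$.

**Lemma 1** *One can compute a plan with $M\ge\varepsilon m/Q$ and a number $0<\Lambda\le4^L$ such that, with $y=\Lambda\,\mathbb Eb$:*

*(i) The entries span $\mathbb R^d$ and have length at most $\sqrt d$. Auxiliary entries have length at most $1/\Lambda$.*

*(ii) $a\cdot y\ge1$ for all but at most $\varepsilon m/4$ members of $A$.*

*(iii) $|y|^2\ge\Lambda/Q$, and $|b\cdot y|\le Q$ for every entry $b$.*

*(iv) $\max_b|b\cdot u|\le Q\,\mathbb E|b\cdot u|$ for every $u\in\mathbb R^d$.*

*(v) Let $F_\sigma$ be the set of genuine entries of sign $\sigma$ with $\theta(b)\ge1/Q$. If $\Lambda\ge Q$, then $\nu(F_\sigma)\ge1/Q$ for both signs.*

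**Proof.** Let $K=3dL$, $W=\lfloor\varepsilon m/(8dK)\rfloor$, $k=KW$ and $A_1=A$. For $j=1,\dots,k$, let $z_j$ be the shortest vector in the convex hull of $A_j$. Write it as a convex combination of at most $d+1$ members of $A_j$ with positive coefficients. Call the summands of this combination *group $j$*, and remove the members used to obtain $A_{j+1}$. At most $\varepsilon m/4$ members are removed in all. We have

$$\gamma\le|z_1|\le\dots\le|z_k|\le\sqrt d,\qquad a\cdot z_j\ge|z_j|^2\ \text{ for }a\in A_j.\tag{3}$$

*Choosing a window.* Divide $1,\dots,k$ into $K$ consecutive windows of length $W$. For $0\le h\le K$ let

$$V_h=\frac{k\gamma^2}{d}I+\sum_{i\le hW}\frac{z_iz_i^{\mathsf T}}{|z_i|^2}.$$

Since $\operatorname{tr}V_K\le2k$, we have $\det V_K/\det V_0\le(2/\gamma^2)^d<4^{dL}$. So fewer than $2dL$ windows have $\det V_h>2\det V_{h-1}$. By (3), the length $|z_j|$ more than doubles within fewer than $L$ windows. Fix a window $h$ of neither kind, and let $\mu\ge\gamma$ be the length of its first vector. Then $\mu\le|z_j|\le2\mu$ throughout the window. The eigenvalues of $V_{h-1}^{-1}V_h$ are at least 1 and have product at most 2. Hence $V_h-V_{h-1}\preceq V_{h-1}$.

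Let $b$ belong to a group $j$ in the window, and let $i$ precede the window. By (3), all vectors of group $j$ have nonnegative inner product with $z_i$. They sum to $z_j$, so $0\le b\cdot z_i/|z_i|\le2\mu$. Therefore $b^{\mathsf T}V_{h-1}b\le5k\mu^2$, and

$$\sum_{i\text{ in the window}}(b\cdot z_i)^2\le4\mu^2\,b^{\mathsf T}(V_h-V_{h-1})b\le20k\mu^4.\tag{4}$$

*Removing outliers.* Let $\zeta=\gamma^2/(8d)\ge4^{-L}$. Start with the list of all vectors in the groups of the window. As auxiliary entries add $W$ copies of each of $\pm\zeta e_1,\dots,\pm\zeta e_d$, where the $e_i$ are the standard basis vectors. Let $H=\sum bb^{\mathsf T}$ over the current list, and let $\rho=8dL/W$. As long as some group contains a vector with $b^{\mathsf T}H^{-1}b>\rho$, delete that whole group.

Each deletion multiplies $\det H$ by at most $1-\rho$. Initially $\det H\le(2W)^d$, because $\operatorname{tr}H\le2dW$. At all times $\det H\ge(2W\zeta^2)^d$. So there are at most $4dL/\rho=W/2$ deletions.

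The remaining list is the plan. Let $J$ be its set of groups. Then $|J|\ge W/2$ and $2dW\le M\le4dW$. In particular $M\ge\varepsilon m/(8K)\ge\varepsilon m/Q$. Put

$$\Lambda=\frac{M}{|J|\mu^2}\le\frac{8d}{\mu^2}\le\frac1\zeta,\qquad\text{so that}\qquad y=\frac1{|J|\mu^2}\sum_{j\in J}z_j .$$

*Verification.* Part (i) is clear. Part (ii) holds for the members of $A_{k+1}$ by (3).

By (3), $z_i\cdot z_j\ge\mu^2$ for all $i,j\in J$. Hence $|y|^2\ge\mu^{-2}\ge\Lambda/Q$. For a genuine entry, (4) and the Cauchy–Schwarz inequality give $(b\cdot y)^2\le20k/|J|\le40K\le Q^2$. For an auxiliary entry, $|b\cdot y|\le2\zeta/\mu\le1$. This proves (iii).

All entries, including the auxiliary ones, satisfy $b^{\mathsf T}H^{-1}b\le\rho$. So the coefficients in the identity $b=\sum_{b'}(b^{\mathsf T}H^{-1}b')\,b'$ have absolute value at most $\rho$. Since $M\rho\le32d^2L\le Q$, this proves (iv).

If $\Lambda\ge Q$, then $\mu\le1/4$, so the last coordinate of each $z_j$ with $j\in J$ lies in $[-1/2,1/2]$. Each sign therefore carries total coefficient at least $1/4$ in each group, and each group meets both sets $F_\sigma$. Since $|J|/M\ge1/(8d)$, this proves (v). $\square$

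Removing outliers with respect to a second moment matrix is due to [Blum *et al.*, 1998]; see also [Dunagan and Vempala, 2004]. Deleting whole groups is what preserves (ii).

The next lemma says that a fresh example can stand in exactly for a small combination of entries from a prescribed set.

**Lemma 2** *Let $G$ be a set of genuine entries with $\nu(G)\ge\alpha\ge Q^{-18}$, and let $v,\xi\in\mathbb R^d$. One can compute a set $S$ with $P(S)\ge\varepsilon Q^{-20}$ such that every example $a\in S$ has the sign of some entry of $G$ and has a multiple $u=\theta a$ with*

$$a\cdot v\le\max_{b\in G}a(b)\cdot v,\qquad\theta\ge\min_{b\in G}\theta(b),\qquad u\cdot\xi\ge\min_{b\in G}b\cdot\xi.\tag{5}$$

*Moreover, $u=\mathbb E[gb]$ for a function $g$ on the entries that vanishes outside $G$ and satisfies $|g|\le Q/(30\alpha)$.*

**Proof.** A *spanner* of a finite list of vectors is a linearly independent sublist from which every member can be combined with coefficients in $[-2,2]$. A sublist that is a basis of maximal volume is one, and a spanner can be found in polynomial time [Awerbuch and Kleinberg, 2008].

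Keep the entries of $G$ with the more frequent sign $\sigma$. Their number $q$ satisfies $q\ge\alpha M/2\ge2d$. Remove a spanner of the current list $h=\lfloor q/(2d)\rfloor\ge q/(4d)$ times. At least $q/2$ entries remain. Let $B$ be a spanner of these.

Let $\Pi$ be the set of combinations $u$ of $B$ with coefficients in $[-2,2]$ that satisfy

$$u\cdot v\le\sigma u_d\max_{b\in G}a(b)\cdot v,\qquad\sigma u_d\ge\min_{b\in G}\theta(b),\qquad u\cdot\xi\ge\min_{b\in G}b\cdot\xi .$$

This polytope is defined by $2d+3$ inequalities and contains all remaining entries. Let $S=\bigcup_{\varphi>0}\varphi\Pi$. An example in $S$ has sign $\sigma$, and it has a positive multiple $u\in\Pi$, which satisfies (5).

Fourier–Motzkin elimination of $\varphi$ shows that $S\in\mathcal S$. Since $P_m(S)\ge\alpha M/(4m)\ge2\varepsilon Q^{-20}$, the bound on $P(S)$ follows from (2).

Every $u\in\Pi$ is a combination of each of the $h$ removed spanners with coefficients of absolute value at most $4d$. These spanners are disjoint. Averaging the $h$ representations gives $|g|\le4dM/h\le32d^2/\alpha\le Q/(30\alpha)$. $\square$

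To *request* $G$ means to wait for the next example that lies in $S$.

## 5 Steering

For a function $t$ on the entries let $\|t\|^2=\mathbb Et^2$. We measure what remains to be added to a vector $v$ by

$$N(v)=\min\{\|t\|:\ t\ge0,\ \ v+\mathbb E[tb]=\lambda y\text{ for some }\lambda\ge1\}.$$

Clearly $N(0)\le\Lambda$. We say that a vector has *cost* at most $\kappa$ if it equals $\mathbb E[gb]$ for some $g$ with $|g|\le\kappa$.

**Lemma 3** *$N(v)$ is finite for every $v$. Let $t$ attain the minimum, and write $N=N(v)$.*

*(i) If $u$ has cost at most $\kappa$, then $N(v+u)\le N+2\kappa$.*

*(ii) There is a vector $\xi$ with $t(b)=\max(b\cdot\xi,0)$ for all entries, and $t\le2QN$.*

*(iii) Let $N>0$ and $0<\beta\le1\le\Gamma$. Suppose that $u=\mathbb E[gb]$, where $|g|\le\Gamma$ and $g$ vanishes outside $\{t\ge\beta N\}$, and that $u\cdot\xi\ge\beta N$. Then*

$$N(v+cu)\le\Big(1-\frac{\beta^2}{5\Gamma^2}\Big)N\qquad\text{for}\quad\frac{\beta N}{4\Gamma^2}\le c\le\frac{\beta N}{\Gamma^2}.$$

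**Proof.** For (i), replace $t$ by $t-g+\kappa$ and $\lambda$ by $\lambda+\kappa/\Lambda$. Applied at $v=0$, this also shows finiteness, because the entries span $\mathbb R^d$.

For (ii), consider the Lagrangian $\frac12\mathbb Et^2-\xi\cdot(v+\mathbb E[tb]-\lambda y)$ of this convex quadratic program. The optimality conditions give $t(b)=\max(b\cdot\xi,0)$ and $\xi\cdot y\ge0$. Thus $\mathbb E[b\cdot\xi]\ge0$, and so $\mathbb E|b\cdot\xi|\le2\,\mathbb Et\le2N$. Now apply Lemma 1(iv).

For (iii), note that $t-cg\ge0$ and $\mathbb E[tg]=u\cdot\xi$. Hence

$$\|t-cg\|^2\le N^2-2c\beta N+c^2\Gamma^2\le\Big(1-\frac{7\beta^2}{16\Gamma^2}\Big)N^2 .$$

Taking square roots gives the claim. $\square$

We now describe the increments. Scaling all of them by a common factor, we may assume that the initial vector has length at most $1/(4\sqrt d)$. Unless another increment is specified, an error on the $i$-th example receives the *idle* increment $2^{-i}/(4d)$. The idle corrections have total length at most $1/(4\sqrt d)$.

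If no error occurs on the sample, the rule stops, and Theorem 1 holds by (2). Otherwise the first misclassified example $a_0$ receives increment 1. At the end of the sample the rule computes the plan.

**Lemma 4** *After at most $5Q^{74}$ requests, each of which ends with a correction, the weight vector satisfies $|w-\lambda y|\le Q^{211}$ for some $\lambda\ge1$.*

**Proof.** The rule keeps a *nominal vector* $v$, initially 0, which it uses in all requests. A *real move* is a correction on a requested example, and it is added to both $w$ and $v$. A *virtual move* is bookkeeping and is added to $v$ only. There will be at most $Q^{74}$ virtual moves, each of length at most $Q^{91}$. Hence $|w-v|\le2\sqrt d+Q^{165}$ at all times, and

$$\text{every example with }a\cdot v\le-Q^{166}\text{ is misclassified by }w.\tag{6}$$

We also keep the seminorm $s(v)=\mathbb E|b\cdot v|$ from becoming too small. This guarantees a supply of errors. The invariant is

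$$N(v)\le2\Lambda,\qquad s(v)\ge Q^{-34}N(v).\tag{7}$$

*The opening move.* If $\Lambda\le Q^{210}$, we make no move. Otherwise, note that $|w-a_0|\le1/(2\sqrt d)$. By (1), every example whose sign $\sigma$ is opposite to that of $a_0$ is misclassified. Request $F_\sigma$, taking $\xi=0$ here and wherever $\xi$ plays no role. Lemma 2 with $\alpha=1/Q$ and $\theta\ge1/Q$ shows that

$$\text{a move with increment }c\text{ after a request for }F_+\text{ or }F_-\text{ has cost at most }Q^3c.\tag{8}$$

Use an increment $c\in[Q^{-4}\Lambda,2Q^{-4}\Lambda]$. Here and below we pick a power of two from the stated interval. Then $N(v)\le2\Lambda$ by Lemma 3(i), and $s(v)\ge cQ^{-2}$ by (1) and Lemma 1(v). So (7) holds.

*Rounds.* While $N(v)>Q^{210}$, the rule performs a round. Let $v$ be the nominal vector at its start. Let $N,t,\lambda,\xi$ belong to $v$ as in Lemma 3, and put

$$r=\mathbb E[tb]=\lambda y-v,\qquad s=s(v).$$

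We show by induction that each round

- consists of at most four real moves, or of one virtual move of length at most $Q^{91}$,
- has moves of total cost at most $N$, and
- multiplies $N(v)$ by at most $1-Q^{-73}$ and preserves (7).

Since $\Lambda\le4^L$, there are then at most $Q^{74}$ rounds.

By induction, all earlier moves together have cost at most $3\Lambda Q^{73}$. Lemma 1(iii) gives $|v\cdot y|\le3\Lambda Q^{74}$ and $|r\cdot y|\le2\Lambda Q$. From $\lambda|y|^2=v\cdot y+r\cdot y$ and $|y|^2\ge\Lambda/Q$ we get $\lambda\le Q^{76}$. Consequently

$$|b\cdot v+b\cdot r|\le Q^{77}\ \text{ for all entries},\qquad|\mathbb E[b\cdot v]|=|v\cdot y|/\Lambda\le Q^{77}.\tag{9}$$

Since $N>Q^{210}$, the bound $Q^{77}$ in (9) is below $Q^{-100}N$, and the bound $Q^{166}$ in (6) is below $Q^{-40}N$.

Every round ends with a *productive move* along a vector $u$ as in Lemma 3(iii), where $\beta\le1/2$. Choose $c\in[\beta N/(2\Gamma^2),\beta N/\Gamma^2]$ so that $cu$ is a power of two times an example (for a real move) or times a sum of entries (for a virtual move). Add $cu$ or $cu/2$ to the current nominal vector $v'$, whichever leaves the larger value of $s(\cdot)$. The cost is at most $N/2$. Because $v'=2(v'+cu/2)-(v'+cu)$,

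$$\text{after a productive move the seminorm is at least }s(v')/3.\tag{10}$$

*Case 1: $|r|>Q^{-16}N$.* In this case useful examples are already misclassified, for the same reason as in Proposition 1. Let

$$G=\{b:\ t(b)\ge Q^{-17}N,\ \ b\cdot r\ge Q^{-33}N\}.$$

Consider the identity $|r|^2=\mathbb E[t\,(b\cdot r)]$. Entries that violate the first condition contribute at most $Q^{-17}N\sqrt d\,|r|\le|r|^2/4$. The other entries outside $G$ contribute at most $Q^{-33}N^2\le|r|^2/4$. Every term is at most $2QN\sqrt d\,|r|$. Therefore

$$\nu(G)\ge\frac{|r|}{4\sqrt d\,QN}\ge Q^{-18}.$$

Since $|r|\le\sqrt dN$, the entries of $G$ have length at least $Q^{-34}>1/\Lambda$, so they are genuine. By (9) and $\theta(b)\le1$, they satisfy $a(b)\cdot v\le b\cdot v\le-Q^{-34}N$.

Request $G$. By (5) and (6) the example obtained is misclassified. Make the productive move with $\beta=Q^{-17}$ and $\Gamma=Q^{19}$. It multiplies $N$ by at most $1-Q^{-72}/5$.

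The same identity gives $\mathbb E|b\cdot r|\ge|r|^2/(2QN)\ge Q^{-33}N/2$. By (9) and (10), the new seminorm is at least $Q^{-33}N/9$. So (7) is preserved.

*Case 2: $|r|\le Q^{-16}N$.* From $\mathbb Et^2=N^2$ and $t\le2QN$ we get $\nu\{t\ge N/2\}\ge3/(16Q^2)$. Call an entry *short* if $|b|\le Q^{91}/N$, and *long* otherwise. Auxiliary entries are short, and the entries of $F_+$ and $F_-$ are long.

Split $\{t\ge N/2\}$ into short entries, long positive entries and long negative entries. Let $G$ be the largest part, so that $\nu(G)\ge1/(16Q^2)$. We use $\beta=1/2$ and $\Gamma=Q^3$, for which the factor in Lemma 3(iii) is $1-Q^{-6}/20$.

Suppose first that $G$ consists of short entries. Make a virtual productive move along the average $u$ of $G$. Its length is at most $Q^{91}$. It lowers the seminorm by at most $Q^{92}$, and it lowers $Q^{-34}N$ by at least $Q^{-40}N/20>Q^{92}$. So (7) is preserved.

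Suppose now that $G$ consists of long entries of one sign. We make two or three cheap moves, after which $a(b)$ is misclassified for every long entry $b$ of that sign. A long entry has $\theta(b)\ge Q^{91}/(\sqrt dN)$. So by (9),

$$|a(b)\cdot v|\le\sqrt d\,|r|+Q^{77}/\theta(b)\le Q^{-13}N\quad\text{for every long entry }b.\tag{11}$$

*First move.* By (7) and (9), we have $s\le2\sqrt d\,|r|$ and $\mathbb E\max(-b\cdot v,0)\ge s/4$. By Lemma 1(iv), $|b\cdot v|\le Qs$ for all entries. Hence the set $G_1=\{b:b\cdot v\le-s/8\}$ has $\nu(G_1)\ge1/(8Q)$.

By (9) its entries satisfy $b\cdot r\ge s/9$, so $|b|\ge s/(9|r|)\ge Q^{-19}$. Thus they are genuine, and $\theta(b)\ge s/(9\sqrt d\,|r|)$.

Request $G_1$. The example $a_1$ obtained has $a_1\cdot v\le-s/8$, so it is misclassified. Let $\sigma$ be its sign. Use an increment $c_1\in[2Q^2s,4Q^2s]$. Then $c_1\le Q^3|r|\le Q^{-13}N$. By Lemma 2 the cost of the move is at most

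$$c_1\cdot\frac{9\sqrt d\,|r|}{s}\cdot Q^2\le Q^5|r|\le Q^{-11}N .$$

*Second move.* Every $b\in F_{-\sigma}$ has $a(b)\cdot v\le Q^2s$. By (1), $a(b)\cdot(v+c_1a_1)\le-Q^2s$. A request for $F_{-\sigma}$ therefore yields a misclassified example $a_2$ of sign $-\sigma$. Use an increment $c_2\in[Q^{-12}N,2Q^{-12}N]$. By (1) and (11), every long entry of sign $\sigma$ now satisfies

$$a(b)\cdot(v+c_1a_1+c_2a_2)\le Q^{-13}N+dc_1-c_2\le-Q^{-13}N .$$

*Third move.* This move is made only if $G$ has sign $-\sigma$. A request for $F_\sigma$ now yields a misclassified example $a_3$ of sign $\sigma$. Use an increment $c_3\in[Q^{-11}N,2Q^{-11}N]$. Every long entry of sign $-\sigma$ then satisfies

$$a(b)\cdot(v+c_1a_1+c_2a_2+c_3a_3)\le Q^{-13}N+dc_2-c_3\le-Q^{-13}N .$$

*Productive move.* The current nominal vector $v'$ satisfies $a(b)\cdot v'\le-Q^{-13}N$ for all long entries with the sign of $G$. These include $F_+$ or $F_-$, so $s(v')\ge Q^{-15}N$. By (8) and the estimate for the first move, $v'-v$ has cost at most $3Q^{-8}N$.

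Request $G$, using $v'$ and the vector $\xi$ from the start of the round. The example obtained is misclassified. Make the productive move, and denote it by $cu$. The new nominal vector is $(v+cu)+(v'-v)$. By parts (iii) and (i) of Lemma 3, its value of $N(\cdot)$ is at most

$$(1-Q^{-6}/20)N+6Q^{-8}N\le(1-Q^{-7})N .$$

By (10), the invariant (7) is preserved. This completes the induction.

At the end $N(v)\le Q^{210}$. So for some $\lambda\ge1$ we have $|w-\lambda y|\le|w-v|+\sqrt d\,Q^{210}\le Q^{211}$. $\square$

**Proof of Theorem 1.** After the requests of Lemma 4, the rule uses increment $1/d$ on every misclassified example with $a\cdot y\ge1$. It stops as soon as $w$ misclassifies at most $m-|A|+\varepsilon m/2$ members of the sample. By (2), the error is then at most $1-|A|/m+\varepsilon$.

As in the classical convergence proof, each of these corrections satisfies

$$|w+a/d-\lambda y|^2\le|w-\lambda y|^2-1/d .$$

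The idle corrections add less than 1 to $|w-\lambda y|$ in total. So this distance stays below $2Q^{211}$, and each correction with increment $1/d$ lowers it by at least $1/(4dQ^{211})$. Including those of Lemma 4, at most $Q^{423}$ non-idle corrections occur after the sample.

Suppose that the rule is in this last phase and has not stopped. By Lemma 1(ii), more than $\varepsilon m/4$ sample members are misclassified and satisfy $a\cdot y\ge1$. By (2), such examples have probability at least $\varepsilon/8$. Together with Lemma 2, this shows that every example after the sample causes a non-idle correction with conditional probability at least $\varepsilon Q^{-20}$, until the rule stops. By the Chernoff bound it stops within

$$\varepsilon^{-1}Q^{20}\big(2Q^{423}+8\ln(2/\delta)\big)$$

further examples, except with probability $\delta/2$. We choose $m_0$ at least this large. Since (2) fails with probability at most $\delta/2$, the probability bound follows.

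It remains to bound the running time. The vectors $z_j$, and $t,\lambda,\xi$ in each round, come from convex quadratic programs, which can be solved exactly in polynomial time [Kozlov *et al.*, 1980]. The rest consists of linear algebra, spanner computations and comparisons, where square roots are removed by squaring. Bit lengths do not compound over the rounds, because every move is an example or a sum of entries multiplied by a power of two with polynomially bounded exponent. $\square$

## 6 Order and sign identification

We recall the two structural criteria of [Schmitt, 1996]. In the *variable order* of a Boolean threshold function $f$, input $i$ is at least as strong as input $j$ if changing $(x_i,x_j)$ from $(0,1)$ to $(1,0)$ never lowers $f$. The function is *non-degenerate* if it depends on all its inputs. In that case all its weight vectors have the same nonzero signs in the first $n$ coordinates.

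For these criteria an adversary presents the examples. Identification in polynomial time requires at least that no polynomially long sequence of errors, for some fixed polynomial, leaves the order (or the signs) wrong throughout.

**Theorem 2** *For every sufficiently large $n$ there are a non-degenerate Boolean threshold function $f$ on $n$ inputs and a list of at most $2n$ of its examples with the following property. Start at the zero vector and always present the first misclassified example of the list. Whatever positive increments are used, at least $2^{n/3-O(\log n)}$ corrections occur. None of the weight vectors produced has the signs or the variable order of $f$.*

**Proof.** Write $n=3k+3+q$ with $k$ as large as possible subject to $2^q>k$. Then $k=n/3-O(\log n)$, and we assume $k\ge3$. The inputs are

$$X_0,\dots,X_k,\quad Y_0,\dots,Y_k,\quad R_1,\dots,R_k,\quad Z,\quad D_0,\dots,D_{q-1}.$$

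We use the same letters for their current weights, and $\tau$ for the current threshold. We specify an input vector by the set of inputs equal to 1. The list is sorted by the following levels.

| Level | Positive examples | Negative examples |
|---|---|---|
| $0$ | $\{X_i,Y_i\}$ for $0\le i\le k$ | $\{X_0,\dots,X_{i-1},Y_i\}$ for $0\le i\le k$, and $\{X_0,\dots,X_k\}$ |
| $j=1,\dots,k$ | $\{R_1,\dots,R_j,X_0\}$ | $\{R_1,\dots,R_j\}$ |
| $k+1$ | $\{R_2,\dots,R_k,Z\}$ | none |

*The target.* Let $U=2^{k+1}$. Let $u$ be the weight vector with threshold $U$ and

$$X_i=2^i,\qquad Y_i=U-2^i,\qquad R_1=U-1,\qquad Z=U,$$

and with all other weights 0. It classifies the whole list correctly. To obtain $f$, multiply $u$ by $2^q$, give $R_2,\dots,R_k$ weight 1, and give $D_i$ weight $2^i$. Since $2^q>k$, the list consists of examples of $f$.

The threshold of $f$ is $U'=2^qU$, and the weights of the $D_i$ and $X_i$ sum to $U'-1$. Adding any other input to this set reaches the threshold, so $f$ depends on all other inputs. Adding $R_2$ reaches the threshold exactly, so $f$ also depends on every $D_i$ and $X_i$. Thus $f$ is non-degenerate. Replacing $D_0,D_1$ in the set by $R_2,R_3$ gives the sum $U'-2$. Hence $D_1$ is strictly stronger than $D_0$.

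No example of the list contains any $D_i$, so these weights remain 0 during learning. The signs and the order are therefore always wrong. It remains to count the corrections. Suppose that the whole list is classified correctly after $T$ of them.

*Clean states.* Call a weight vector *$j$-clean* if it classifies levels $0,\dots,j$ correctly. In a 0-clean state we have $X_0>0$ and $X_i>X_0+\dots+X_{i-1}$. Hence

$$\tau>X_0+\dots+X_k\ge2^kX_0,\qquad0<Y_i<\tau .$$

In a $j$-clean state with $1\le j\le k$, each sum $R_1+\dots+R_i$ with $i\le j$ lies in $[\tau-X_0,\tau)$. So $0<R_1<\tau$, and $|R_i|<X_0$ for $2\le i\le j$.

The weight $Z$ is the sum of the increments used at level $k+1$. In the final state, $Z\ge\tau-(k-1)X_0\ge\tau/2>0$. Scale all increments so that finally $Z=1$. Then finally $\tau\le2$. Since $u$ has $2k+5$ nonzero coordinates, finally $w\cdot u\le2(2k+5)U$.

No correction lowers $w\cdot u$. In a 1-clean state all terms of $w\cdot u$ are nonnegative, so $w\cdot u\ge\tau U\ge2^kX_0U$. With $\eta=(4k+10)2^{-k}$ we conclude that

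$$|R_i|\le\eta\quad\text{in every }i\text{-clean state of the run, for }2\le i\le k.\tag{12}$$

*Doubling.* Let $\Phi_j$ be the sum of $\min(c,1)$ over the increments $c$ used at level $j$. Then $\Phi_{k+1}=1$.

Fix $i$ with $2\le i\le k$. A correction with increment $c$ at a level above $i$ starts from an $i$-clean state and changes $R_i$ by $\pm c$. From then until the next $i$-clean state, only levels up to $i$ are presented. Among these, only level $i$ changes $R_i$. By (12), the increments at level $i$ in this interval sum to at least $c-2\eta$. They therefore contribute at least $\min(c,1)-2\eta$ to $\Phi_i$. The intervals that follow different corrections above level $i$ are disjoint, so

$$\Phi_i\ge\sum_{j>i}\Phi_j-2\eta T .$$

For $\Psi_i=\sum_{j\ge i}\Phi_j-2\eta T$ this says $\Psi_i\ge2\Psi_{i+1}$. Hence

$$T\ge\Psi_2\ge2^{k-1}(1-2\eta T).$$

Either $2\eta T\ge1/2$ or $T\ge2^{k-2}$. In both cases $T\ge2^k/(16k+40)$. $\square$

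The device of leaving some inputs untouched while the rule is kept busy is taken from [Schmitt, 1996]. There the rule is kept busy by the size of the weights. Here the reason is that a correction at one level forces repairs at the lower levels.

A weight vector that represents $f$ has its signs and its order, so Theorem 2 covers exact identification as well.

**Corollary 3** *There is a variable-increment rule that, started at zero, PAC identifies the Boolean threshold functions in polynomial time but needs exponentially many corrections for exact, order, and sign identification.*

## 7 Conclusions and open questions

With a fixed increment, PAC, order and sign identification all fail for the same reason. Freeing the increment shows that the obstacles differ. On random examples the obstacle disappears, and the unchanged Perceptron direction suffices for polynomial time. Under an adversarial order it remains for every choice of increments.

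Our increments depend on a stored sample. It is open how little information suffices, and in particular whether a simple formula in a few running statistics can achieve a polynomial bound. The degree of our polynomial is also very large compared with the $O(n^2)$ corrections of Proposition 1, and the true cost of seeing each example only once is unknown.

Finally, we provoke errors by means of (1), which holds for inputs in $[0,1]^n$ but fails for inputs in $\{-1,1\}^n$ with constant input 1. Proposition 1 does not need (1). We do not know whether Theorem 1 does.
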